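# Oscillating Voltages Can Beat Maximum Torque per Volt: The Exact High-Speed Power Limit of Input-Constrained Synchronous Servo Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract**—To find how much load an input-constrained electric actuator can carry under any controller, this paper maximizes the mean shaft power of a synchronous motor over all time-varying voltages. The d-q model includes resistance and magnetic saturation, but not iron losses. Voltage and current limits hold at every instant. The current limit must permit zero flux, and the voltage limit must exceed the resistive drop. The high-speed limit of the optimal power is determined exactly, as a max-min over two scalars, and a static flux feedback approaches it. This limit can exceed the maximum-torque-per-volt value, which is the best that steady operation achieves. For a salient motor without magnets, the steady power tends to zero while the optimal power does not. For linear magnetics with $L_q>L_d$ and a circular voltage limit, there is a sharp current threshold. Below it, with positive resistance, steady operation is exactly optimal at all sufficiently high speeds. Above it, with sufficiently small resistance, oscillating voltages win by a factor bounded away from one at high speed.

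## I. Introduction

Industrial electrically driven actuators (EDAs) are commonly controlled by nested loops, in which a motion controller requests a current and a current controller requests a voltage. Shahna and Mattila [1] proposed a model-free generic robust control (GRC) of this type. For three-phase motors, the GRC saturates both voltage channels and sets the d-axis current reference to zero. Its analysis does not say which combinations of speed and load the voltage limit permits.

The established answer comes from steady-state optimization. Field weakening extends the speed range beyond that of zero d-axis current, and the maximum-torque-per-volt (MTPV) point gives the largest steady torque at high speed [2]–[4]. Later work includes resistance and cross-coupling [5] and saturation [6], and uses steady torque capacity to shape servo references [7]. These methods optimize over constant rotor-frame currents. However, the inertia of an actuator filters fast torque pulsations, so its load capacity depends on the mean torque. The torque of a salient motor is not concave in the flux, and a constant flux need not maximize this mean.

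The closest earlier idea is continuous conduction in switched reluctance machines, where a flux bias increases high-speed power [8], [9]. Overmodulation also uses periodic rotor-frame voltages [10], but it gains by leaving the circular voltage limit, which is respected here. Our tools are classical: second-variation tests for periodic operation [11], storage functions that bound average performance [12], and averaging of control systems [13]. We know of no earlier determination of the power limit of a synchronous motor over all voltage signals.

Hence, this paper asks how far any controller can improve on the operating range of [1], and on the steady-state optimum. Under Assumption 1 below, the contributions are: 1) The exact high-speed power limit is derived for saturated motors, with a matching feedback and the resulting top speed under a small constant load. 2) A relay law that needs no inductance model is shown to give nonvanishing power from every salient magnet-free motor. 3) For linear magnetics with $L_q>L_d$ and a circular voltage limit, a sharp threshold for the high-speed optimality of MTPV is found. 4) In the same setting, MTPV is shown to be suboptimal at each speed of its operating region once the resistance is small enough.

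## II. EDA Mechanism

### A. Synchronous Motor Modeling

We write rotor-frame vectors as complex numbers, such as $\psi=\psi_d+\mathrm j\psi_q$, with inner product $x\cdot y=\operatorname{Re}(\bar xy)$. The motor equations are

$$\dot\psi=u-Ri-\mathrm j\omega\psi,\qquad i=f(\psi):=\nabla H(\psi),\qquad \tau=i\cdot\mathrm j\psi, \tag{1}$$

where $\psi$ is the flux linkage, $u$ the voltage, $i$ the current, $R\ge0$ the resistance, $\omega$ the electrical speed, and $H$ the magnetic energy. With $n_p$ pole pairs, the physical torque and power are $\frac32n_p\tau$ and $\frac32\omega\tau$. We omit these constant factors. With scaled inertia $J>0$ and load $\tau_L$, the motion obeys

$$J\dot\omega=\tau-\tau_L. \tag{2}$$

The nominal motor in [1] has linear magnetics, $H=(\psi_d-\phi)^2/(2L_d)+\psi_q^2/(2L_q)$, with magnet flux $\phi\ge0$. Then

$$f(\psi)=A\psi+B\bar\psi-a,\qquad \tau=a\operatorname{Im}\psi-B\operatorname{Im}\psi^2, \tag{3}$$

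where $A+B=1/L_d$, $A-B=1/L_q$, and $a=\phi/L_d$ is the characteristic current.

If $S$ is a $C^1$ function of $\psi$ that depends only on $|\psi|$, then $\nabla S\cdot\mathrm j\psi=0$. Thus, for any $H$, the function $V=H-S$ satisfies the energy conversion identity

$$\omega\tau+\dot V=(u-Ri)\cdot\nabla V. \tag{4}$$

### B. Constraint Modeling

**Assumption 1:** $H$ is $C^2$. The permitted flux set $K$ is compact, is star-shaped about $0$, and contains $0$ in its interior. On $K$, $|f|\le I$. The permitted voltage set $\mathcal U$ is compact and convex, and contains the disc $|u|\le U$, where $U>RI$.

This covers both a circular limit and symmetric saturation of each voltage channel. We write $U_\pm=U\pm RI$ and $h(z)=\max_{u\in\mathcal U}u\cdot z$. We let $\bar\rho$ be the radius of the largest disc in $K$ centered at $0$.

A solution of (1) is *admissible* if $u$ is measurable, $u(t)\in\mathcal U$, and $\psi(t)\in K$ at all times. At a constant speed $\omega>0$, define

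$$P(\omega)=\sup\ \limsup_{T\to\infty}\frac1T\int_0^T\omega\tau\,dt,$$

where the supremum is over all admissible solutions and initial fluxes. Let $P_s(\omega)$ be the same supremum over constant solutions. Every controller is bounded by $P$, even one that knows the model and the future. Every steady operating strategy, including MTPV, is bounded by $P_s$.

**Remark 1:** In (3), a steady state with $i_d=0$ has $\tau=\phi i_q$ and $u_q=Ri_q+\omega\phi$. Therefore, the reference used in [1] gives no positive torque above the speed $h(\mathrm j)/\phi$, and no torque at all if $\phi=0$.

## III. Unifying Formulation and Control Design

### A. Generic High-Speed Model

At high speed, a bounded voltage barely moves the stator-frame flux during one revolution. In the rotor frame, the flux therefore travels around a circle. Steady operation shrinks this circle to a point near the origin, but other radii are available.

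Let $\xi=e^{\mathrm j\gamma}$, let $\langle\cdot\rangle$ denote the mean over $\gamma\in[0,2\pi]$, and put $f_\rho=f(\rho\xi)$. Define

$$\Lambda(\rho,c)=\big\langle h(f_\rho-c\xi)-Rf_\rho\cdot(f_\rho-c\xi)\big\rangle,$$

$$W(\rho)=\min_{c\in\mathbb R}\Lambda(\rho,c),\qquad W^*=\max_{0\le\rho\le\bar\rho}W(\rho). \tag{5}$$

**Lemma 1:** $W$ is continuous on $[0,\bar\rho]$, and $W(0)=\Lambda(0,0)=h(f(0))-R|f(0)|^2$. Moreover,

$$W(\rho)=\max\big\{\langle w\cdot f_\rho\rangle:\ Rf_\rho+w\in\mathcal U,\ \langle w\cdot\xi\rangle=0\big\}, \tag{6}$$

where $w$ ranges over measurable functions of $\gamma$.

*Proof:* $\Lambda$ is continuous, is convex in $c$, and is at least $U_-(|c|-I)$. Its minimizers thus lie in a fixed compact interval, so $W$ is continuous. At $\rho=0$, Jensen's inequality shows that $c=0$ is a minimizer.

The pairs $(\langle w\cdot\xi\rangle,\langle w\cdot f_\rho\rangle)$ with $Rf_\rho+w\in\mathcal U$ form a convex set, which is compact by weak compactness. Let $g(s)$ be the largest second coordinate when the first equals $s$. Pointwise maximization gives $\Lambda(\rho,c)=\max_s(g(s)-cs)\ge g(0)$. The choices $w=\pm U_-\xi$ show that $0$ is interior to the domain of the concave function $g$. Taking $c$ to be a supergradient of $g$ at $0$ gives equality. ∎

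**Lemma 2:** Fix $\Gamma,\varepsilon>0$ and a continuous $G:\mathbb C\to\mathbb R$, and put $\bar G(\rho)=\langle G(\rho\xi)\rangle$. If $\Omega_0$ is large enough, every admissible solution with $\omega\ge\Omega_0$ and $|\dot\omega|\le\Gamma$ satisfies

$$\Big|\int_{t_1}^{t_2}\big(G(\psi)-\bar G(|\psi|)\big)dt\Big|\le\varepsilon(t_2-t_1)+1. \tag{7}$$

If such a solution exists for all $t\ge0$, then also $|\psi(t)|\le\bar\rho+\varepsilon$.

*Proof:* Let $\dot\theta=\omega$, and let $C_0$ bound $|u-Ri|$. Since $\frac d{dt}(e^{\mathrm j\theta}\psi)=e^{\mathrm j\theta}(u-Ri)$,

$$\big|\psi(s)-e^{-\mathrm j(\theta(s)-\theta(t))}\psi(t)\big|\le C_0(s-t),\qquad s\ge t. \tag{8}$$

One revolution lasts at most $2\pi/\Omega_0$. During it, the relative change of $\omega$ is at most $2\pi\Gamma/\Omega_0^2$. By (8) and uniform continuity, the time means of $G(\psi)$ and $\bar G(|\psi|)$ over a revolution starting at $t$ are both within $\varepsilon/2$ of $\bar G(|\psi(t)|)$ when $\Omega_0$ is large. A final incomplete revolution contributes $O(1/\Omega_0)$. This proves (7).

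Since $K$ is star-shaped, some point $p$ with $|p|=\bar\rho+\varepsilon$ lies outside $K$, together with the ray $\{\lambda p:\lambda\ge1\}$. This ray has positive distance from $K$. If $|\psi(t)|\ge\bar\rho+\varepsilon$, then (8) brings $\psi$ within $2\pi C_0/\Omega_0$ of the ray during the next revolution. This is impossible for large $\Omega_0$. ∎

### B. The Control Framework and Its Optimality

Write $\psi=r\xi$. The proposed feedback is

$$u=Ri+w(\gamma)-k(r-\rho)\xi, \tag{9}$$

where $k>0$, $\rho$ is the flux radius to be held, and $w$ is a periodic voltage profile. The law does not depend on the speed.

**Theorem 1:** Let Assumption 1 hold, and fix $\Gamma,\varepsilon>0$. There are constants $\Omega_0,C$ with the following properties for speeds satisfying $\omega\ge\Omega_0$ and $|\dot\omega|\le\Gamma$.

1. Every admissible solution on $[0,\infty)$ satisfies $\int_0^T\omega\tau\,dt\le(W^*+\varepsilon)T+C$.
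2. For suitable $\rho$ and $w$, the solution of (1), (9) with $r(0)=\rho$ is admissible as long as the speed conditions hold. It satisfies $\int_{t_1}^{t_2}\omega\tau\,dt\ge(W^*-\varepsilon)(t_2-t_1)-C$.

Furthermore,

$$\lim_{\omega\to\infty}P(\omega)=W^*,\qquad\lim_{\omega\to\infty}P_s(\omega)=W(0). \tag{10}$$

*Proof:* We first construct a storage function. Each $\rho_0\in[0,\bar\rho]$ has a neighborhood on which one constant $c$ gives $\Lambda(\rho,c)<W^*+\varepsilon/4$. Choose a finite cover by such neighborhoods in which only one contains $0$, and use $c=0$ on that one. Since $\Lambda$ is convex in $c$, a partition of unity gives a continuous function $c(\rho)$ with

$$c(0)=0,\qquad\Lambda(\rho,c(\rho))\le W^*+\varepsilon/4\quad\text{on }[0,\bar\rho].$$

Extend $c$ as a constant beyond $\bar\rho$. The function $S(\psi)=\int_0^{|\psi|}c(\rho)\,d\rho$ is $C^1$, including at the origin. With $V=H-S$, (4) gives

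$$\omega\tau+\dot V\le G(\psi):=h(\nabla V)-Rf\cdot\nabla V.$$

Here $\bar G(\rho)=\Lambda(\rho,c(\rho))$, which is at most $W^*+\varepsilon/2$ on an interval extending slightly beyond $\bar\rho$. Both parts of Lemma 2, with the boundedness of $V$ on $K$, now prove 1).

For 2), choose $\rho\in(0,\bar\rho)$ with $W(\rho)>W^*-\varepsilon/4$, and let $w_0$ attain (6). For small $\kappa>0$, let $v$ be a periodic mollification of $(1-\kappa)(Rf_\rho+w_0)$. Define

$$m=\langle(v-Rf_\rho)\cdot\xi\rangle,\qquad w=v-Rf_\rho-m\xi.$$

Then $w$ is $C^1$ and $\langle w\cdot\xi\rangle=0$. The values of $v$ lie in $(1-\kappa)\mathcal U$, at distance at least $\kappa U$ from the complement of $\mathcal U$. As the mollification is refined, $m\to-\kappa R\langle f_\rho\cdot\xi\rangle$, whose modulus is at most $\kappa RI<\kappa U$. We can therefore arrange that

$$Rf_\rho+w\in\operatorname{int}\mathcal U\ \text{ for all }\gamma,\qquad\langle w\cdot f_\rho\rangle>W^*-\varepsilon/2. \tag{11}$$

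Substituting (9) into (1) gives

$$\dot r=w\cdot\xi-k(r-\rho),\qquad\dot\gamma=-\omega+(w\cdot\mathrm j\xi)/r.$$

Let $\sigma(\gamma)$ be a periodic primitive of $w\cdot\xi$, and set $q=r-\rho+\sigma/\omega$. Then

$$\dot q=-kq+\frac{k\sigma}{\omega}+\frac{(w\cdot\xi)(w\cdot\mathrm j\xi)}{r\omega}-\frac{\sigma\dot\omega}{\omega^2}.$$

While $r\ge\rho/2$, the last three terms are $O(1/\Omega_0)$, as is $q(0)$. Hence $r-\rho=O(1/\Omega_0)$ throughout. By (11) and $\rho<\bar\rho$, the solution is admissible for large $\Omega_0$.

Taking $S=0$ in (4) gives $\omega\tau+\dot H=(w-k(r-\rho)\xi)\cdot f(\psi)$. The right side is continuous near the circle $r=\rho$, and its mean on that circle is $\langle w\cdot f_\rho\rangle$. Extending it continuously to $\mathbb C$ and applying (7) proves 2). The first limit in (10) follows.

Finally, a steady state satisfies $\mathrm j\omega\psi=u-Ri$. Thus,

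$$|\psi|\le C_0/\omega,\qquad\omega\tau=(u-Ri)\cdot i\le h(i)-R|i|^2, \tag{12}$$

so $\limsup P_s\le W(0)$. Conversely, for $v\in\operatorname{int}\mathcal U$, the constant flux $\psi=(v-Rf(0))/(\mathrm j\omega)$ is admissible at large speeds. Its power tends to $v\cdot f(0)-R|f(0)|^2$. Taking the supremum over $v$ completes the proof. ∎

### C. The Loaded Actuator and a Relay Law

The result carries over to the actuator with its own speed dynamics.

**Corollary 1:** Let Assumption 1 hold and $W^*>0$. For a constant load $\tau_L>0$, let $\omega_{\max}$ be the supremum of $\liminf_{t\to\infty}\omega(t)$ over admissible solutions of (1), (2), from any initial state. Then $\tau_L\omega_{\max}\to W^*$ as $\tau_L\to0$.

*Proof:* For $\tau_L\le1$, admissibility gives $|\dot\omega|\le\Gamma:=(\max_K|\tau|+1)/J$. From (2),

$$\tfrac J2\big[\omega^2\big]_{t_1}^{t_2}=\int_{t_1}^{t_2}(\omega\tau-\tau_L\omega)\,dt. \tag{13}$$

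Suppose that eventually $\omega\ge\Omega\ge\Omega_0$, with $\tau_L\Omega>W^*+\varepsilon$. By part 1) of Theorem 1, the right side tends to $-\infty$ with $t_2$, which is impossible. Hence $\tau_L\omega_{\max}\le\max(W^*+\varepsilon,\tau_L\Omega_0)$.

Conversely, take $\varepsilon<W^*$ and apply (9) from $r(0)=\rho$ and $\omega(0)=\Omega:=(W^*-\varepsilon)/\tau_L$. Consider an interval that starts at speed $\Omega$ and on which $\Omega_0\le\omega\le\Omega$. Part 2) and (13) give $\omega^2\ge\Omega^2-2C/J$ on it. For small $\tau_L$, this exceeds $\Omega_0^2$, so the bound holds for all time. Let $\tau_L\to0$ and then $\varepsilon\to0$. ∎

The optimal profile $w$ depends on the magnetic model. A simpler law needs only $R$ and the present flux and current. Like direct torque control [14], it holds the flux magnitude and switches the tangential voltage. Here, however, the rotor is allowed to slip past the flux continually.

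**Corollary 2:** Let Assumption 1 hold, $0<\rho\le\bar\rho$, and $\omega>U_-/\rho$ be constant. Put $s=1$ where $\tau\ge0$ and $s=-1$ elsewhere. From $r(0)=\rho$, the law $u=Ri+\mathrm jU_-s\,\xi$ gives an admissible periodic solution with mean power

$$\frac{U_-\langle|\tau|\rangle}{\rho+U_-\langle s\rangle/\omega}, \tag{14}$$

where the means are taken on $|\psi|=\rho$. In particular, suppose $f(0)=0$ (no magnets) and $H$ is not rotationally symmetric on $|\psi|\le\bar\rho$ (saliency). Then $W^*>0$, whereas $P_s(\omega)=O(1/\omega)$.

*Proof:* We have $|u|\le U$, $\dot r=0$, and $\dot\gamma=-(\omega-\beta s)<0$, with $\beta=U_-/\rho$. The time spent at angle $\gamma$ is proportional to

$$\frac1{\omega-\beta s}=\frac{\omega+\beta s}{\omega^2-\beta^2}.$$

Since $\tau=\partial_\gamma H$, we have $\langle\tau\rangle=0$. The mean torque is therefore $\beta\langle|\tau|\rangle/(\omega+\beta\langle s\rangle)$, which gives (14). Saliency gives $\langle|\tau|\rangle>0$ for some $\rho$, so $W^*>0$ by (10). If $f(0)=0$, then (12) gives $i=O(1/\omega)$ and $P_s=O(1/\omega)$. ∎

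## IV. Optimality of MTPV Under Linear Magnetics

In this section, the motor is (3) with $L_q\ge L_d$, so $B\ge0$. The constraints are $K=\{|f|\le I\}$ and $\mathcal U=\{|u|\le U\}$, with $a<I$ and $RI<U$. Assumption 1 then holds. The largest current on the circle $|\psi|=\rho$ is $\rho/L_d+a$, so $\bar\rho=L_d(I-a)$.

### A. High-Speed Operation

For $L_q>L_d$, define

$$I^*=a\,\frac{2L_q-L_d}{L_q-L_d},\qquad\bar b=B\bar\rho=\frac{I-a}2\Big(1-\frac{L_d}{L_q}\Big),$$

$$F(a,b)=\min_{x\in\mathbb R}\big\langle|x-a\xi+b\xi^2|\big\rangle.$$

Note that $I\le I^*$ is equivalent to $2\bar b\le a$. The steady power tends to $W(0)=a(U-Ra)$.

**Theorem 2:** Let $L_q>L_d$.

1. If $I\le I^*$, then $W^*=W(0)$. If $I<I^*$ and $R>0$, then $P(\omega)=P_s(\omega)$ for all sufficiently large $\omega$.
2. If $I>I^*$, then $F(a,\bar b)>a$, $F(a,\bar b)\ge\bar b$, and
$$U_-F(a,\bar b)\le W^*\le U_+F(a,\bar b).$$
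In particular, $W^*>W(0)$ for all sufficiently small $R\ge0$.

*Proof:* Put $b=B\rho$ and $x=A\rho-c$. Substituting (3) into (5) gives

$$\Lambda=U\big\langle|x-a\xi+b\xi^2|\big\rangle-R(A\rho x+a^2+b^2). \tag{15}$$

Also,

$$|x-a\xi+b\xi^2|=\big|(x+b)\cos\gamma-a+\mathrm j(b-x)\sin\gamma\big|\ge a-(x+b)\cos\gamma. \tag{16}$$

Equality holds for all $\gamma$ exactly when $x=b$ and $2b\le a$. Therefore, $F(a,b)=a$ if $2b\le a$, and $F(a,b)>a$ otherwise. Since $F$ is convex in $b$, it is nondecreasing for $b\ge0$. The Fourier coefficient of $\xi^2$ gives $F\ge b$.

By Lemma 1 with $R=0$ and $U=1$, $F(a,B\rho)$ is the maximum in (6) under the constraint $|w|\le1$. The actual constraint $|Rf_\rho+w|\le U$ lies between $|w|\le U_-$ and $|w|\le U_+$. This proves 2).

If $I\le I^*$, then $2b\le a$ for every $\rho\le\bar\rho$. Taking $x=b$ in (15) gives $W(\rho)\le a(U-Ra)-Rb(A\rho+b)\le W(0)$.

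It remains to prove exact optimality when $I<I^*$ and $R>0$. In this case $a>0$. Below, $O(\cdot)$ refers to $\omega\to\infty$ with the other data fixed. Let $Dy=y_d/L_d+\mathrm jy_q/L_q$.

The steady voltage $u=(RD+\mathrm j\omega)\psi-Ra$ is an affine bijection of the flux. For $|u|\le U$, it gives $\psi=O(1/\omega)$, so the current limit is inactive. Let $(\psi_*,u_*)$ be an optimal steady state, and let $p$ be the gradient of the steady power with respect to $u$ there. Thus,

$$p\cdot(RD+\mathrm j\omega)y=\omega\nabla\tau(\psi_*)\cdot y\quad\text{for all }y\in\mathbb C. \tag{17}$$

Since $\nabla\tau(\psi_*)=\mathrm ja+O(1/\omega)$, we have $p=-a+O(1/\omega)$. Optimality gives $u_*=Un$, where $n=p/|p|=-1+O(1/\omega)$.

Along any admissible solution, set $y=\psi-\psi_*$ and $\mu=BR/L_d>0$. We introduce the storage function

$$V=p\cdot y+By_d^2-\frac\mu\omega y_dy_q,\qquad z=\nabla V.$$

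Using $\dot y=u-u_*-(RD+\mathrm j\omega)y$, (3), and (17), we obtain

$$\begin{aligned}\omega\tau+\dot V-P_s&=z\cdot(u-u_*)-2B\omega y_dy_q-(z-p)\cdot(RD+\mathrm j\omega)y\\&=z\cdot(u-u_*)-\mu|y|^2+O(|y|^2/\omega).\end{aligned} \tag{18}$$

Because $2B\bar\rho<a$, Lemma 2 shows that $z\cdot n\ge a-2B|y|-O(1/\omega)$ is bounded below by a positive constant at large speeds. Moreover, $z\cdot\mathrm jn=(z-p)\cdot\mathrm jn=O(|y|/\omega)$. Hence

$$z\cdot(u-u_*)\le U(|z|-z\cdot n)\le U\frac{(z\cdot\mathrm jn)^2}{2\,z\cdot n}=O(|y|^2/\omega^2).$$

The right side of (18) is thus nonpositive for large $\omega$. Integration gives $P\le P_s$. ∎

### B. Finite-Speed Operation

**Theorem 3:** Let $\omega>0$ be constant.

1. If $L_q=L_d$, then $P(\omega)=P_s(\omega)$.
2. Let $L_q>L_d$, and let $\psi_*$ maximize $\tau$ over $|\psi|\le U/\omega$. Suppose that this lossless MTPV point satisfies $|f(\psi_*)|<I$. Then there is $R_0>0$, depending on $\omega$ and the other data, such that a periodic solution has mean power greater than $P_s(\omega)$ whenever $R\le R_0$.
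3. If $L_q>L_d$, $\phi=0$, and $\omega\ge U_-/(2L_dI)$, then $P_s(\omega)\le BU^2/\omega$, and
$$BU_-\Big(L_dI-\frac{U_-}{2\omega}\Big)\le P(\omega)\le BU_+\Big(L_dI+\frac{\pi U_+}{\omega}\Big). \tag{19}$$

*Proof:* In 1), the dynamics are affine, the torque is linear, and the constraints are convex. Any limit point of the time averages of $(\psi,u)$ is therefore an admissible steady state with the same mean torque.

For the other parts, a steady state satisfies $|u|^2=R^2|i|^2+2R\omega\tau+\omega^2|\psi|^2$. Thus, for every $R$,

$$\tau\ge0\quad\Longrightarrow\quad|\psi|\le U/\omega. \tag{20}$$

In 2), this gives $P_s\le\omega\tau(\psi_*)$. The torque is a nonconstant harmonic function with $\tau(0)=0$. Hence $\tau(\psi_*)>0$ and $\psi_*=(U/\omega)n$ with $|n|=1$. If $n$ were real, the torque would be zero. If $n$ were imaginary, then $\partial_\gamma\tau=2B|\psi_*|^2\ne0$. Consequently, $\operatorname{Im}n^2\ne0$.

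For small $\epsilon>0$ and $0<\nu\ne\omega$, define

$$\psi(t)=\lambda\psi_*+\frac{\epsilon n}{\nu^2-\omega^2}(\nu\sin\nu t+\mathrm j\omega\cos\nu t),\qquad\lambda=\sqrt{1-2\epsilon^2/U^2}.$$

Then $\dot\psi+\mathrm j\omega\psi=n(\mathrm j\lambda U+\epsilon\cos\nu t)$, whose modulus is at most $\sqrt{U^2-\epsilon^2}$. By (3), the mean torque is

$$\tau(\lambda\psi_*)-\frac{B\epsilon^2\operatorname{Im}n^2}{2(\nu^2-\omega^2)}.$$

The first term is at least $\tau(\psi_*)-C_1\epsilon^2$, with $C_1$ independent of $\nu$. Choose $\nu$ close to $\omega$, on the side that makes the second contribution exceed $C_1\epsilon^2$. Then choose $\epsilon$ so small that $|i|\le I$ throughout. The required voltage is admissible for $R\le R_0:=(U-\sqrt{U^2-\epsilon^2})/I$. This proves 2).

In 3), $\tau\le B|\psi|^2$ and (20) bound $P_s$. For the lower bound in (19), take

$$\psi(t)=\rho e^{-\mathrm j\omega t}-\mathrm j\frac{U_-}{2\omega}e^{\mathrm j\omega t},\qquad\rho=L_dI-\frac{U_-}{2\omega}. \tag{21}$$

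Then $|i|\le|\psi|/L_d\le I$ and $u=Ri+U_-e^{\mathrm j\omega t}$, so the solution is admissible. The time mean of $\psi^2$ is $-\mathrm j\rho U_-/\omega$, and the mean power is $B\rho U_-$.

For the upper bound, take $S=A|\psi|^2/2$ in (4). This gives $\omega\tau+\dot V\le U_+B|\psi|$. For each $t$, the point $e^{-\mathrm j\omega s}\psi(t)$ is real for some $s\in[0,\pi/\omega]$. Since $|\psi_d|\le L_dI$ at all times, (8) with $C_0=U_+$ gives $|\psi(t)|\le L_dI+\pi U_+/\omega$. ∎

**Remark 2:** In the stator frame, (21) is a constant flux plus a small component at twice the electrical frequency. The constant flux costs only the resistive voltage. Saliency turns it into a double-frequency current, against which the remaining voltage does work.

## V. Case Studies

The following values are evaluations of the proved bounds, not measurements. Both cases use the illustrative per-unit data $U=I=1$, $R=0.02$, $L_d=0.3$, and $L_q=1.5$.

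### A. Case 1: Reluctance-Motor EDA

For $\phi=0$, zero d-axis current produces no torque. Table I compares the bound on all steady strategies with the power delivered by (21). Theorem 2 places the high-speed limit between $0.392$ and $0.408$.

**Table I. Steady and oscillating operation**

| Speed $\omega$ | $P_s$ at most | $P$ at least | $P/P_s$ at least |
|---|---|---|---|
| 6 | 0.223 | 0.285 | 1.28 |
| 10 | 0.134 | 0.327 | 2.45 |
| 20 | 0.067 | 0.359 | 5.39 |

### B. Case 2: Magnet-Assisted EDA

For $\phi=0.06$, we have $a=0.2$, $I^*=0.45$, and $\bar b=0.32$. Zero d-axis current gives no steady motoring power beyond $\omega=16.7$. The MTPV power tends to $0.1992$, whereas $W^*\ge0.3136$, a gain of more than 57%. With a stronger magnet, $4/9<a<1$, the gain disappears, and steady operation is exactly optimal at all sufficiently high speeds.

## VI. Conclusion

Steady-state torque envelopes do not, in general, bound what an input-constrained synchronous actuator can sustain. Under Assumption 1, the true high-speed power limit is (5), and the feedback (9) approaches it. For linear magnetics with $L_q>L_d$ and a circular voltage limit, the current $I^*$ is the sharp threshold beyond which low-resistance motors exceed the MTPV power at high speed. The improving motions have large torque pulsations and keep a substantial flux that alternates in the rotor. Their practical value therefore depends on vibration and iron losses, which the model omits. The exact value of $P(\omega)$ at a general finite speed remains open.
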